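# Mirror Prox Through a Single Function: A Short Proof of the $O(1/t)$ Efficiency Estimate

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the efficiency estimate for the mirror prox algorithm, with the generality and the constants of Juditsky and Nemirovski (2011). The proof examines one function, the objective of the second prox-step, at two points. In contrast to the standard argument, it uses no variational inequality, three-point identity or Bregman distance centered at the extrapolated point. It also covers inexact extrapolation and splitting, and leads to a brief derivation of the $O(1/t^2)$ estimate in the strongly concave case.*

## 1 Introduction

The mirror prox (MP) algorithm of Nemirovski (2004) solves smooth convex-concave saddle-point problems at the rate $O(1/t)$, in a geometry chosen to fit the domain. This estimate is the central result, Proposition 6.1, of the chapter by Juditsky and Nemirovski (2011), referred to below as JN.

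A step of MP solves two auxiliary problems. The usual analysis writes a first-order optimality condition for each of them, converts both into Bregman distances by the three-point identity, adds the results, and regroups. The shortest version known to us is that of Cohen et al. (2021).

Our observation is that one of these two computations can be removed. The error term of a step is the optimal value of the second auxiliary problem, taken with the minus sign. At the solution of the first problem, the value and a subgradient of the second objective can be read off from the definitions. The value is at least $a^2/2$ and the slope is at most $a$, where $a$ is the length of the extrapolation. A strongly convex function of modulus 1 with such a value and slope is nowhere negative, so the error term is nonpositive.

Section 2 contains the complete proof. Section 3, which that proof does not need, carries it over to the two deterministic accelerations of JN. Section 4 compares it with earlier arguments.

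## 2 Mirror-Prox Algorithm

### 2.1 Assumptions and Setup

We consider the problem $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\phi(x,y)$, where $\mathcal Z=\mathcal X\times\mathcal Y$ lies in a Euclidean space equipped with an arbitrary norm $\|\cdot\|$, with conjugate norm $\|\cdot\|_*$. The assumptions are:

**A.** The sets $\mathcal X$, $\mathcal Y$ are nonempty, convex and compact.

**B.** The function $\phi$ is convex-concave, and $F=(\nabla_x\phi,-\nabla_y\phi)$ satisfies $\|F(z)-F(z')\|_*\le L\|z-z'\|$ on $\mathcal Z$.

Accuracy is measured by
$$\epsilon_{\rm sad}(x,y)=\max_{y'\in\mathcal Y}\phi(x,y')-\min_{x'\in\mathcal X}\phi(x',y).$$

Subgradients are taken relative to $\mathcal Z$. Thus, *$g$ is a subgradient of $f$ at $p$ exactly when $p$ minimizes $f-\langle g,\cdot\rangle$ over $\mathcal Z$.*

We fix a distance-generating function (d.-g.f.) $\omega$. This is a continuous convex function on $\mathcal Z$ which has a continuous selection $\omega'$ of subgradients on $\mathcal Z^o=\{z:\partial\omega(z)\neq\emptyset\}$, with
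$$\langle\omega'(z)-\omega'(z'),z-z'\rangle\ge\|z-z'\|^2\qquad(z,z'\in\mathcal Z^o).\tag{1}$$
For $z\in\mathcal Z^o$, let
$$V_z(u)=\omega(u)-\omega(z)-\langle\omega'(z),u-z\rangle,\qquad \operatorname{Prox}_z(\xi)=\operatorname*{argmin}_{u\in\mathcal Z}\,[\langle\xi,u\rangle+V_z(u)].$$
We put $z_c=\operatorname{argmin}_{\mathcal Z}\omega$ and $\Omega=\max_{\mathcal Z}V_{z_c}$.

We use two textbook facts about a function $f=\omega+\text{affine}$, namely, strong convexity and the optimality condition. For all $u\in\mathcal Z$,
$$f(u)\ge f(p)+\langle g,u-p\rangle+\tfrac12\|u-p\|^2\quad\text{if $g$ is a subgradient of $f$ at $p$},\tag{2}$$
$$p\in\mathcal Z^o\ \text{ and }\ \langle f'(p),u-p\rangle\ge0\quad\text{if $p$ minimizes $f$ over $\mathcal Z$}.\tag{3}$$
Here $f'$ is the selection induced by $\omega'$. Relation (2) is often taken as the definition of strong convexity. For completeness, both facts are derived from the above definition of a d.-g.f. in item 4 of Section 4.

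### 2.2 The Algorithm

Given stepsizes $\gamma_\tau>0$, MP starts at $z_1=z_c$ and computes
$$w_\tau=\operatorname{Prox}_{z_\tau}(\gamma_\tau F(z_\tau)),\qquad z_{\tau+1}=\operatorname{Prox}_{z_\tau}(\gamma_\tau F(w_\tau)).$$
Its output after $t$ steps is $z^t=(x^t,y^t)=\Gamma_t^{-1}\sum_{\tau\le t}\gamma_\tau w_\tau$, where $\Gamma_t=\sum_{\tau\le t}\gamma_\tau$. The error term of step $\tau$ is
$$\delta_\tau=\gamma_\tau\langle F(w_\tau),w_\tau-z_{\tau+1}\rangle-V_{z_\tau}(z_{\tau+1}).$$

**Proposition 1** (JN, Proposition 6.1). *Let **A** and **B** hold, and let $t\ge1$.*

(i) *For arbitrary positive stepsizes, $\epsilon_{\rm sad}(z^t)\le\Gamma_t^{-1}\big[\Omega+\sum_{\tau\le t}\delta_\tau\big]$.*

(ii) *If $\gamma_\tau\le 1/L$, then $\delta_\tau\le0$. Every policy with $\gamma_\tau\ge1/L$ and $\delta_\tau\le0$ for all $\tau$, in particular $\gamma_\tau\equiv1/L$, gives*
$$\epsilon_{\rm sad}(z^t)\le\Omega/\Gamma_t\le\Omega L/t.$$

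*Proof.* Fix a step, drop the index $\tau$, and write $z_+=z_{\tau+1}$. Consider
$$m(u)=V_z(u)+\gamma\langle F(w),u-w\rangle.$$
By definition, $z_+$ minimizes $m$ over $\mathcal Z$, and $m(z_+)=-\delta$.

$1^0$. *The function $m$ at $w$.* Let $e=\gamma[F(w)-F(z)]$. The definition of $w$ says that $w$ minimizes $m-\langle e,\cdot\rangle$, that is, $e$ is a subgradient of $m$ at $w$. Put $a=\|w-z\|$ and $b=\|z_+-w\|$. Then $\|e\|_*\le\gamma La$ by **B**, and $m(w)=V_z(w)\ge\frac12a^2$ by (2). Applying (2) to $m$ gives
$$-\delta=m(z_+)\ge\tfrac12a^2-\gamma L\,ab+\tfrac12b^2,$$
which is nonnegative when $\gamma L\le1$.

$2^0$. *The function $m$ at $z_+$.* Since $m-\omega$ is affine, $m-V_{z_+}$ is the tangent to $m$ at $z_+$. By (3),
$$m(u)-V_{z_+}(u)=m(z_+)+\langle m'(z_+),u-z_+\rangle\ge-\delta\qquad(u\in\mathcal Z).$$
For $w=(w^x,w^y)$ and $u=(x,y)$, convexity-concavity of $\phi$ and the last inequality yield
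$$\gamma[\phi(w^x,y)-\phi(x,w^y)]\le\gamma\langle F(w),w-u\rangle\le V_z(u)-V_{z_+}(u)+\delta.$$
The left-hand side is convex in $w$. Summing over the steps, and using Jensen's inequality and $V\ge0$, we get
$$\phi(x^t,y)-\phi(x,y^t)\le\Gamma_t^{-1}\Big[V_{z_1}(x,y)+\sum_{\tau\le t}\delta_\tau\Big]\qquad\forall(x,y)\in\mathcal Z.\tag{4}$$
Maximizing over $(x,y)$ proves (i). Together with $1^0$, this gives (ii). $\square$

### 2.3 Illustration: Inexact Extrapolation

The proof never refers to $\omega'(w)$ or $V_w$. It therefore adapts to extrapolated points at which these objects do not exist, such as vectors with zero entries in the entropy setup.

**Corollary 2.** *Let $w_\tau$ be any point of $\mathcal Z$ which solves the first prox-problem of step $\tau$ within $\varepsilon_\tau$ in objective value. Then Proposition 1(i) remains valid, and*
$$\delta_\tau\le\frac{\varepsilon_\tau}{1-\gamma_\tau^2L^2}\qquad\text{whenever }\gamma_\tau L<1.$$

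*Proof.* Item $2^0$ holds for every $w\in\mathcal Z$. In $1^0$, let $w_*$ be the exact minimizer of $h=m-\langle e,\cdot-w\rangle$, which is the first prox-objective up to a constant. Put $c=\sqrt{2\varepsilon}$, $q=\gamma L$, and now $b=\|z_+-w_*\|$.

We have $h(w_*)\ge h(w)-\varepsilon\ge\frac12(a^2-c^2)$, and $\|w-w_*\|\le c$ by (2). Applying (2) to $h$ at $w_*$, we obtain
$$-\delta=h(z_+)+\langle e,z_+-w\rangle\ge\tfrac12(a^2-c^2+b^2)-qa(b+c)\ge\tfrac12\big[a^2-(qa+c)^2\big].$$
Finally, $(qa+c)^2\le a^2+c^2/(1-q^2)$ by the Cauchy inequality. $\square$

## 3 Accelerating the Mirror-Prox Algorithm

### 3.1 Splitting

#### 3.1.1 Situation and Assumptions

We keep **A**, let $\phi$ be continuous and convex-concave, and replace **B** with

**C.** There are a vector field $G=(G_x,G_y)$ on $\mathcal Z$ and a point-to-set operator $\mathcal H$ such that $\mathcal H+G\subset\partial_x\phi\times\partial_y[-\phi]$. With indices $\mu,\nu$ running through $\{x,y\}$, norms $\|\cdot\|_\mu$ on the two factors, and constants $L_{\mu\nu}=L_{\nu\mu}\ge0$,
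$$\|G_\mu(z)-G_\mu(z')\|_{\mu,*}\le\sum_\nu L_{\mu\nu}\|(z-z')^\nu\|_\nu.$$

Let $\omega_x,\omega_y$ be d.-g.f.'s for the factors, and let $\Omega_\mu=\max\omega_\mu-\min\omega_\mu$. The setup of JN is given by
$$c_{\mu\nu}=L_{\mu\nu}\sqrt{\Omega_\mu\Omega_\nu},\qquad\mathcal L=\sum_{\mu,\nu}c_{\mu\nu},\qquad\alpha_\mu=\mathcal L^{-1}\sum_\nu c_{\mu\nu},$$
$$\omega(z)=\sum_\mu\frac{\alpha_\mu}{\Omega_\mu}\omega_\mu(z^\mu),\qquad\|z\|^2=\sum_\mu\frac{\alpha_\mu}{\Omega_\mu}\|z^\mu\|_\mu^2,$$
where, as in JN, the $\Omega_\mu$ and $\alpha_\mu$ are understood to be positive.

By (3), $V_{z_c}\le\omega-\omega(z_c)\le1$. Moreover, $G$ is Lipschitz with constant $\mathcal L$. Indeed, for any vector $h$, put $p_\nu=\|(z-z')^\nu\|_\nu/\sqrt{\Omega_\nu}$ and $q_\mu=\|h^\mu\|_\mu/\sqrt{\Omega_\mu}$. The Cauchy inequality with weights $c_{\mu\nu}$ gives
$$\langle G(z)-G(z'),h\rangle\le\sum_{\mu,\nu}c_{\mu\nu}q_\mu p_\nu\le\mathcal L\|h\|\,\|z-z'\|.$$

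#### 3.1.2 Algorithm MPa

Starting at $z_1=z_c$, this algorithm finds $w_\tau$, $\zeta_\tau\in\mathcal H(w_\tau)$ and $z_{\tau+1}$ such that, with $F_\tau(\cdot)=\zeta_\tau+G(\cdot)$,
$$w_\tau=\operatorname{Prox}_{z_\tau}(\gamma_\tau F_\tau(z_\tau)),\qquad z_{\tau+1}=\operatorname{Prox}_{z_\tau}(\gamma_\tau F_\tau(w_\tau)).$$
The availability of such $w_\tau,\zeta_\tau$ is assumption C.2 of JN. The output $z^t$ is as before, and $\delta_\tau$ is defined with $F_\tau$ in place of $F$.

**Proposition 3** (JN, Proposition 6.3). *Both parts of Proposition 1 hold for MPa, with $1$ in place of $\Omega$ and $\mathcal L$ in place of $L$.*

*Proof.* At step $\tau$, the proof of Proposition 1 uses only that the field is Lipschitz and that its value at $w_\tau$ belongs to $\partial_x\phi(w_\tau)\times\partial_y[-\phi](w_\tau)$. Both are true for $F_\tau$. $\square$

### 3.2 The Strongly Concave Case

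#### 3.2.1 Situation and Assumptions

Now $\mathcal Y$ is closed and convex, but may be unbounded. In addition to **C**, we assume

**D.** $L_{xx}=0$, and every $\phi(x,\cdot)$ is strongly concave with modulus $\kappa>0$ with respect to $\|\cdot\|_y$.

The function $\underline\phi=\min_{x\in\mathcal X}\phi(x,\cdot)$ is then strongly concave with the same modulus. Let $y_*$ be its maximizer. We take for $\omega_y$ a d.-g.f. on the whole $y$-space, minimized at $0$, and redefine $\Omega_y=\max_{\|y\|_y\le1}\omega_y(y)-\omega_y(0)$.

#### 3.2.2 Algorithm MPb

A *stage* with center $\bar y\in\mathcal Y$ and radius $R$ is a run of MPa with the $y$-norm $\|\cdot\|_y/R$, the d.-g.f. $\omega_y((\cdot-\bar y)/R)$, and the number $\Omega_y$ just defined. Its steps are available by assumption C.2′ of JN. The rescaling replaces $L_{xy},L_{yy}$ with $RL_{xy},R^2L_{yy}$, so $\mathcal L$ becomes
$$\mathcal L_R=2L_{xy}\sqrt{\Omega_x\Omega_y}\,R+L_{yy}\Omega_yR^2.$$
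Any stepsizes with $\gamma_\tau\ge1/\mathcal L_R$ and $\delta_\tau\le0$ are allowed, for example $\gamma_\tau\equiv1/\mathcal L_R$.

Suppose that $y^0\in\mathcal Y$ satisfies $\|y^0-y_*\|_y\le R_0/2$, and put $R_k=2^{-k/2}R_0$ and $\hat y^0=y^0$. Stage $k\ge1$ of MPb has center $\hat y^{k-1}$ and radius $R_{k-1}$. It returns $(\hat x^k,\hat y^k)$ after
$$N_k=\big\lceil16\mathcal L_{R_{k-1}}/(\kappa R_{k-1}^2)\big\rceil$$
steps. Set
$$M_k=\sum_{j\le k}N_j,\qquad P=\frac{L_{xy}\sqrt{\Omega_x\Omega_y}}{\kappa R_0},\qquad Q=\frac{L_{yy}\Omega_y+\kappa}{\kappa},$$
and let $k_*$ be the least $k\ge1$ with $2^{k/2}P\ge kQ$ (see item 5 of Section 4).

**Proposition 4** (JN, Proposition 6.5). *For all $k\ge1$,*
$$\|\hat y^k-y_*\|_y\le R_k/2,\qquad\epsilon_{\rm sad}(\hat x^k,\hat y^k)\le\kappa2^{-(k+3)}R_0^2.\tag{5}$$
*If $k<k_*$, then $M_k\le O(1)kQ$. If $k\ge k_*$, then $M_k\le O(1)N_k$ and*
$$\epsilon_{\rm sad}(\hat x^k,\hat y^k)\le O(1)\frac{L_{xy}^2\Omega_x\Omega_y}{\kappa M_k^2}.$$

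*Proof.* $1^0$. Consider stage $k$, with center $\bar y$, radius $R$ and output $(\hat x,\hat y)$. By induction, $\|\bar y-y_*\|_y\le R/2$. Let $\tilde y$ maximize $\phi(\hat x,\cdot)$ over $B=\{y\in\mathcal Y:\|y-\bar y\|_y\le R\}$, a set which contains $y_*$.

Relation (4) does not require boundedness, and $V_{z_1}\le\omega-\omega(z_1)\le1$ on $\mathcal X\times B$. Using in turn (4), the inequality $\phi(\hat x,y_*)\ge\underline\phi(y_*)$, and strong concavity at the maximizers $\tilde y$ and $y_*$, we get
$$\begin{aligned}\frac{\kappa R^2}{16}\ge\phi(\hat x,\tilde y)-\underline\phi(\hat y)&\ge[\phi(\hat x,\tilde y)-\phi(\hat x,y_*)]+[\underline\phi(y_*)-\underline\phi(\hat y)]\\&\ge\frac\kappa2\big[\|\tilde y-y_*\|_y^2+\|\hat y-y_*\|_y^2\big].\end{aligned}\tag{6}$$
Thus both $\hat y$ and $\tilde y$ lie within $R/\sqrt8=R_k/2$ of $y_*$. For $\hat y$, this is the first claim in (5). For $\tilde y$, it gives $\|\tilde y-\bar y\|_y<R$, so $\tilde y$ is a local, and hence global, maximizer of $\phi(\hat x,\cdot)$ on $\mathcal Y$. The first inequality in (6) is then the second claim in (5).

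$2^0$. It remains to count steps. We have
$$16\cdot2^{(k+1)/2}P\le N_k\le16\big[2^{(k+1)/2}P+Q\big],\qquad\text{whence}\qquad M_k\le80\cdot2^{k/2}P+16kQ.$$
For $k<k_*$, this gives $M_k\le96kQ$. Next, $k2^{-k/2}\le\frac32\,j2^{-j/2}$ for all integers $k\ge j\ge1$. So for $k\ge k_*$ we have $kQ\le\frac32\,2^{k/2}P$ and $M_k\le104\cdot2^{k/2}P\le5N_k$. Substituting $2^{-k}\le(104P/M_k)^2$ into (5) completes the proof. $\square$

## 4 Notes and Remarks

1. MP and its efficiency estimate are due to Nemirovski (2004), and the extragradient step to Korpelevich (1976). Algorithms MPa and MPb, their setups, and Propositions 3 and 4 belong to JN. So do the reduction of splitting to ordinary prox-steps and the idea of showing that the constraint $y\in B$ is inactive. The chain (6) replaces the separate distance estimate and proof by contradiction in their Proposition 6.4.

2. The proofs in JN (Lemma 6.2), Bubeck (2015) and Cohen et al. (2021) all follow the pattern described in Section 1, which rests on the three-point identity of Chen and Teboulle (1993). The table compares the analysis of one step in the shortest of them (Cohen et al., Proposition 1 with Lemmas 1 and 15) with ours.

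   | | Cohen et al. | Section 2.2 |
   |---|---|---|
   | First-order optimality condition | at $w$ and $z_+$ | at $z_+$ |
   | Three-point identity | at $w$ and $z_+$ | at $z_+$, as the tangent formula |
   | Adding and regrouping two prox-inequalities | yes | no |
   | Use of $\omega'(w)$ and $V_w$ | yes | no |
   | Strong convexity | twice | twice |
   | Lipschitz continuity | once | once |

   The earlier proof was already short, and the saving is confined to item $1^0$, where the minimality of $w$ enters only as the definition of a subgradient. Item $2^0$ is the classical mirror descent argument. Keeping $V_w$ has a benefit of its own: it lets Cohen et al. treat relatively Lipschitz operators, which lie outside Proposition 1.

3. The tool used in $1^0$ is not new. Estimating the effect of a linear perturbation on a strongly convex minimization problem is the standard stability argument for follow-the-regularized-leader; see McMahan (2017). In conjugate form, it underlies the analysis of dual extrapolation by Nesterov (2007). Juditsky et al. (2019) work with the subgradient supplied by a prox-problem, in a framework that includes MP. To our recollection, reading $\delta_\tau\le0$ as a bound on the optimal value of the second prox-problem goes back at least to Tseng (2008). What we offer is the use of these ideas to dispense with the prox-inequality at $w$.

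4. Here is the verification of (2) and (3). Subtracting $\langle g,\cdot\rangle$ from $f$, we may assume in both cases that $g=0$ and $p$ minimizes $f$. Then $p\in\mathcal Z^o$. By continuity, it suffices to take $u\in\operatorname{rint}\mathcal Z$, so that $[p,u]\subset\mathcal Z^o$.

   The function $\psi(s)=f(p+s(u-p))$ is nondecreasing on $[0,1]$, with derivative $\psi'(s)=\langle f'(p+s(u-p)),u-p\rangle$ on $(0,1)$. For $0<r<s<1$, relation (1) and $\psi'(r)\ge0$ give $\psi'(s)\ge(s-r)\|u-p\|^2$. Hence $\psi'(s)\ge s\|u-p\|^2$. Integration yields (2), and letting $s\to0$ yields (3).

5. We have corrected two misprints in the version of JN available to us. In (6.28), the term $L_{xy}\Omega_y$ of $\mathcal L$ should be $L_{yy}\Omega_y$. In the definition of $k_*$ in Proposition 6.5, the fraction is inverted. With the printed definition, $L_{yy}=0$, $\kappa=R_0=1$ and sufficiently small $L_{xy}$ would give $k_*=1$ and $N_1=\dots=N_k=1$ for arbitrarily large $k$, contradicting $M_k\le O(1)N_k$.
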